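\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{booktabs,enumitem,mdframed,hyperref}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cV{\mathcal{V}}

\mdfsetup{linewidth=0.5pt}
\newmdtheoremenv{definition}{Definition}
\newmdtheoremenv{proposition}{Proposition}
\newmdtheoremenv{corollary}{Corollary}
\newmdtheoremenv{theorem}{Theorem}
\newmdtheoremenv{lemma}{Lemma}
\setlist{topsep=0pt,itemsep=2pt,parsep=2pt,leftmargin=16pt}

\title{Classifying Energy Networks\\ without Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalized Fenchel-Young losses can be formed from any energy function and any
regularizer. When the energy is linear in its parameter, the loss is convex, so
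it has no spurious local minima whatever the regularizer. In this paper, we
determine which other energies keep this guarantee. Our classification covers
analytic energies with any number of parameters and at least two effective
output dimensions. It applies equally to maximum likelihood with an arbitrary
base density. On realizable data, the energy must be a root $t$ of an equation
$\langle e^{-tM}u(v),\varphi(p)\rangle=0$. This family contains nonconvex models,
such as ratios of linear models, for which we bound the excess risk by the
gradient norm, uniformly over regularizers. Every other energy, including a
one-hidden-layer tanh network of any width, has spurious local minima in every
open set of parameters, for suitable regularizers. On arbitrary data, only
linear energies and an explicit range of log-linear energies remain. The proof
builds a flat projective geometry on the parameter space out of the absence of
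spurious minima.
\end{abstract}

\section{Introduction}

A loss function is most useful when local optimization is enough to minimize it.
The negative log-likelihood of an exponential family has this property for every
base measure. \textbf{Fenchel-Young losses} \cite{fy} have it for every
regularizer. In both cases, the reason is that the parameter enters the model
linearly, which makes the loss convex.

\textbf{Energy networks} \cite{lecun,spen} give up this linearity. They score an
output $p$ with an arbitrary energy $\Phi(v,p)$, and predict by maximizing or by
sampling. Blondel, Llinares-L\'opez, Dadashi, Hussenot and Geist \cite{gfy}
introduced \textbf{generalized Fenchel-Young losses} to train them. The
construction accepts any energy $\Phi$ and any regularizer $\Omega$, but the
convexity and calibration results of \cite{gfy} assume that $\Phi$ is linear in
$v$. Convexity is only a sufficient condition, however, and many nonconvex
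problems have no spurious local minima. So which energies can be combined with
any regularizer without creating them?

Spurious minima have been exhibited for particular models, such as single
neurons \cite{auer}, rectifier networks \cite{safran} and Gaussian mixtures
\cite{jin}, and for nonlinear least squares with non-realizable labels
\cite{christof}. Optimal transport provides related curvature conditions when
$v$ and $p$ have the same dimension \cite{mtw,loeper,km,fkm}. To our knowledge,
there was no classification of the energies themselves.

In this paper, we give one. It resembles the Darmois-Koopman-Pitman theorem
\cite{koopman}, which recovers exponential families from the existence of a
sufficient statistic. Here the form of the model is recovered from the
\textbf{landscape of its loss}. On realizable data, the answer is a family
strictly larger than the convex one, indexed by a matrix. On arbitrary data, that
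matrix can be taken of rank one, and the loss comes from a convex loss. The paper
proceeds as follows.

\begin{itemize}
\item After fixing notation (\S\ref{sec:background}), we define
\textbf{implicitly linear energies} and prove that they satisfy a gradient
dominance inequality whose constant does not depend on the regularizer
(\S\ref{sec:implicit}).

\item We prove that they are the \textbf{only} energies without spurious local
minima on \textbf{realizable data}. We deduce that adding width does not remove
the spurious minima of a tanh energy network (\S\ref{sec:realizable}).

\item We prove that on \textbf{arbitrary data} only linear and log-linear
energies remain, and we find the exact range of exponents at each temperature
(\S\ref{sec:arbitrary}).
\end{itemize}

\section{Background}
\label{sec:background}

\paragraph{Generalized Fenchel-Young losses.}

Let $\cV\subseteq\RR^d$ be a connected open set of parameters. Let
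$\cC\subset\RR^k$ be a compact convex set of outputs with nonempty interior. The
input of the network is fixed throughout, so $v$ may stand for the output of an
encoder or for all the weights. Given a continuous regularizer
$\Omega\colon\cC\to\RR$ and a temperature $\tau\ge0$, we set
\[
\Omega^\Phi_0(v)\coloneqq\max_{p\in\cC}\ \Phi(v,p)-\Omega(p),
\qquad
\Omega^\Phi_\tau(v)\coloneqq\tau\log\int_\cC e^{(\Phi(v,p)-\Omega(p))/\tau}\,dp
\quad(\tau>0).
\]
The \textbf{risk} under a label distribution $q$ on $\cC$ is
\[
\ell(v)\coloneqq\EE_{Y\sim q}\big[\Omega^\Phi_\tau(v)+\Omega(Y)-\Phi(v,Y)\big].
\]
For $\tau=0$, the bracket is the generalized Fenchel-Young loss of \cite{gfy}.
For $\tau>0$, it is $\tau$ times the negative log-likelihood of an energy-based
model with base density $e^{-\Omega/\tau}$. As in \cite{gfy}, $\Omega$ need not
be convex. It may be a frozen prior network \cite{spen} or come from a reference
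model \cite{deng}.

\paragraph{Realizable data.}

For $\tau>0$, the \textbf{model distribution} at $v$ has density proportional to
$e^{(\Phi(v,\cdot)-\Omega)/\tau}$. For $\tau=0$, a model distribution at $v$ is
any distribution on the maximizers of $\Phi(v,\cdot)-\Omega$, so an input may
have several correct outputs. We call $q$ \textbf{realizable} by $v^\star$ if it
is a model distribution at $v^\star$. In that case $v^\star$ minimizes $\ell$.

\paragraph{Scores.}

The \textbf{score} is $g_v(p)\coloneqq\nabla_1\Phi(v,p)$. We call $v$
\textbf{stationary} if $\EE_\pi g_v=\EE_q g_v$ for some model distribution $\pi$
at $v$. For $\tau>0$ this says $\nabla\ell(v)=0$. For $\tau=0$, local minimizers
are stationary by Danskin's theorem. Let $\cA_v$ be the space of functions on
$\cC$ spanned by $1$ and the coordinates of $g_v$. The number of effective
parameters is
\[
r\coloneqq\max_{v\in\cV}\ \dim\cA_v-1,
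\]
and $v$ is \textbf{regular} if it attains this maximum. Redundant parameters
($r<d$) are allowed.

\paragraph{Assumptions.}

We assume that $\Phi$ is \textbf{real analytic} on a neighborhood of
$\cV\times\cC$. Regular parameters then form a dense open set. In our two
theorems, we also assume that
\begin{equation}
\text{the matrix $\nabla_1\nabla_2\Phi(v,p)$ has rank at least $2$ at some point
of $\cV\times\cC$.}
\label{eq:rank}
\end{equation}
In words, the parameter interacts with at least two output directions. No other
relation between $d$ and $k$ is required.

\section{Implicitly linear energies}
\label{sec:implicit}

\paragraph{Definition.}

Take a linear model in the pair $(p,t)\in\cC\times\RR$, and define the energy of
$p$ as the value of $t$ at which the model vanishes. The loss ignores additive
constants in the energy, so we ask that the model class be invariant under shifts
of $t$. On a finite-dimensional class, shifts act by a matrix exponential.

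\begin{definition}[Implicitly linear energy]
\label{def:implicit}
The energy $\Phi$ is implicitly linear if there are a matrix
$M\in\RR^{m\times m}$ and analytic maps $u\colon\cV\to\RR^m$ and
$\varphi\colon\cC\to\RR^m$ such that
\begin{equation}
N(v,p,t)\coloneqq\langle e^{-tM}u(v),\varphi(p)\rangle
\quad\text{vanishes at}\quad t=\Phi(v,p)
\label{eq:implicit}
\end{equation}
for all $(v,p)$, and if at least one $v$ is \textbf{admissible}, meaning that
\begin{enumerate}
\item the root is simple: $\partial_tN(v,p,\Phi(v,p))<0$ for all $p\in\cC$;
\item the coefficients are free:
$u(v),Mu(v),\partial_1u(v),\dots,\partial_du(v)$ span $\RR^m$.
\end{enumerate}
The representation is \textbf{global} if every $v$ is admissible and $\Phi(v,p)$
is always the only real root.
\end{definition}

Admissible parameters form an open set. The second condition says that $v$ moves
$u$ in every direction, up to the two that do not affect the loss: rescaling $N$
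and shifting $t$.

\paragraph{Examples.}

Table~\ref{tab:examples} lists four global representations. \textbf{Log-linear}
energies are the couplings of $\lambda$-duality \cite{wz}. They include mixtures
with unknown weights ($\lambda\tau=1$) and truncated Student densities
($\lambda<0$). The \textbf{ratio} energy includes an attention layer with query
$p$, fixed keys, trainable key biases $\log b_j$ and trainable values $a_j/b_j$.
The \textbf{multi-rate} energy is a log-sum-exp in which each term has its own
temperature. The same equation defines non-homothetic CES utilities in economics
\cite{hanoch}.

\begin{table}[t]
\caption{Implicitly linear energies with analytic features $\psi=\psi(p)$.
Denominators and arguments of logarithms are positive. In the last row, $v_j$,
$\psi_j$ and $\lambda_j$ are positive.}
\label{tab:examples}
\centering\small
\medskip
\begin{tabular}{lcccc}
\toprule
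& $\Phi(v,p)$ & $N(v,p,t)$ & $u(v)$ & $M$\\
\midrule
Linear & $\langle v,\psi\rangle$ & $\langle v,\psi\rangle-t$ & $(v,0,1)$
& $(x,y,z)\mapsto(0,z,0)$\\
Log-linear & $\frac1\lambda\log\langle v,\psi\rangle$
& $\frac1\lambda(e^{-\lambda t}\langle v,\psi\rangle-1)$ & $(v,1)$
& $\mathrm{diag}(\lambda,\dots,\lambda,0)$\\
Ratio & $\langle a,\psi\rangle/\langle b,\psi\rangle$
& $\langle a-tb,\psi\rangle$ & $v=(a,b)$ & $(a,b)\mapsto(b,0)$\\
Multi-rate & no closed form & $\sum_jv_j\psi_je^{-\lambda_jt}-1$ & $(v,1)$
& $\mathrm{diag}(\lambda_1,\dots,\lambda_d,0)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Properties.}

For admissible $v$, we define the normalized features
\[
W_v(p)\coloneqq
\frac{e^{-\Phi(v,p)M^\top}\varphi(p)}{-\partial_tN(v,p,\Phi(v,p))}.
\]

\begin{proposition}[Properties of implicitly linear energies]
\label{prop:properties}
Let $\Phi$ be implicitly linear.
\begin{enumerate}
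\item \textbf{Linear structure:} if $v$ is admissible, then
$\cA_v=\{\langle U,W_v(\cdot)\rangle\colon U\in\RR^m\}$.

\item \textbf{Second derivative test:} if $v$ is admissible and $\xi\in\RR^d$,
there are $A_0,A_1,A_2\in\cA_v$ with
\[
\nabla_1^2\Phi(v,\cdot)[\xi,\xi]
=A_0+A_1\langle g_v,\xi\rangle+A_2\langle g_v,\xi\rangle^2.
\]

\item \textbf{Gradient dominance:} let $B$ be a small enough closed ball around
an admissible parameter, or any compact subset of $\cV$ if the representation is
global. There is a constant $C_B$ such that
\begin{equation}
\ell(v)-\ell(v^\star)\le C_B\,\|\EE_\pi g_v-\EE_qg_v\|
\label{eq:dominance}
\end{equation}
for all $\Omega$, all $\tau\ge0$, all $v,v^\star\in B$, all $q$ realizable by
$v^\star$ and all model distributions $\pi$ at $v$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:properties} for the proof. For $\tau>0$, the right side of
\eqref{eq:dominance} is $C_B\|\nabla\ell(v)\|$. A convex function on a bounded
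set satisfies the same inequality. For each energy in Table~\ref{tab:examples},
every stationary point of a realizable risk is therefore a global minimizer.

\section{Classification on realizable data}
\label{sec:realizable}

\paragraph{Definition.}

Fix $\tau\ge0$ and a nonempty open set $\cV_0\subseteq\cV$. We say that $\Phi$ is
\textbf{benign on $\cV_0$ for realizable data} if, for every continuous $\Omega$
and every $q$ realizable by a parameter in $\cV_0$, each regular local minimizer
of $\ell$ in $\cV_0$ minimizes $\ell$ over $\cV_0$. This requirement is weak. It
tolerates saddle points, it ignores singular parameters, and it passes to open
subsets. Our main result shows that it still determines the form of the energy on
all of $\cV$.

\begin{theorem}[Realizable data]
\label{thm:realizable}
Assume \eqref{eq:rank} and fix $\tau\ge0$. The following are equivalent.
\begin{enumerate}
\item \textbf{No spurious minima:} $\Phi$ is benign for realizable data on some
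nonempty open set.
\item \textbf{Structure:} $\Phi$ is implicitly linear.
\item \textbf{Gradient dominance:} \eqref{eq:dominance} holds on some ball $B$,
with one constant for all $\Omega$.
\end{enumerate}
In item 2, one can take $m=r+2$.
\end{theorem}

See Appendix~\ref{app:realizable} for the proof. Item 2 does not involve $\tau$,
so the same energies are benign for the generalized Fenchel-Young loss and for
maximum likelihood. If an energy is not implicitly linear, then every open set of
parameters contains a spurious local minimizer of some realizable risk, together
with the true parameter.

\paragraph{Geometric interpretation.}

Add an offset $\eta$ to the parameter. In the space of pairs $(v,\eta)$, each
output $p$ defines hypersurfaces $\Phi(v,p)+\eta=\text{const}$. Suppose that
$r+1$ of them cross transversally at one point and meet again at a second point.
Data concentrated near these outputs then identify the model locally but barely
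distinguish the two points, and this creates a spurious minimum. We show that if
this never happens, all the hypersurfaces are totally geodesic for a single
connection, and that this connection is projectively flat. In suitable
coordinates, they are hyperplanes. Shifting $\eta$ permutes them, so it acts by
projective maps $e^{\eta M}$. This gives \eqref{eq:implicit}.

\paragraph{Neural energies.}

The second derivative test makes the theorem easy to apply.

\begin{corollary}[Spurious minima at every width]
\label{cor:tanh}
Let $\Phi(v,p)=\sum_{j=1}^Ha_j\tanh(\langle w_j,p\rangle+b_j)$, where
$v=(a_j,w_j,b_j)_{j\le H}$, $H\ge1$ and $k\ge2$. For every $\tau\ge0$ and every
nonempty open set $\cV_0$, there are a regularizer and realizable data whose risk
has a regular, non-global local minimizer in $\cV_0$.
\end{corollary}

See Appendix~\ref{app:examples} for the proof. These minima occur in the
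population risk of a well-specified model. Since they are regular, they are not
caused by dead or duplicated neurons.

\paragraph{Relation with cross-curvature.}

Suppose that $d=k$ and that $p\mapsto g_v(p)$ is a diffeomorphism onto its image.
The Ma-Trudinger-Wang condition \cite{mtw} asks that
$\nabla_1^2\Phi[\xi,\xi]$, as a function of the score, be convex in directions
orthogonal to $\xi$. Under convexity assumptions on the domains, Loeper
\cite{loeper} showed that it holds exactly when local supports of $\Phi$-convex
functions are global. In our terms, this concerns $\tau=0$ and a single label.
Our proof shows that once several labels are allowed, or $\tau>0$, the function
must be affine in those directions. The cross-curvature of \cite{km} then
vanishes on orthogonal pairs. This is a split-signature analogue of the
Bochner-K\"ahler condition, whose solutions are also described by a matrix
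\cite{bryant,cs}. Energy networks typically have $d\gg k$, so the scores fill a
thin set and these tensors are not defined. We use the geometry of paths of Weyl
\cite{weyl} and Douglas \cite{douglas} instead. The sign argument behind
\eqref{eq:dominance} is akin to the Kolmogorov criterion for rational Chebyshev
approximation \cite{braess}.

\section{Classification on arbitrary data}
\label{sec:arbitrary}

\paragraph{Definition.}

We say that $\Phi$ is \textbf{benign on $\cV_0$ for arbitrary data} if the
requirement of \S\ref{sec:realizable} holds for every distribution $q$ on $\cC$.

\begin{theorem}[Arbitrary data]
\label{thm:arbitrary}
Assume \eqref{eq:rank} and fix $\tau\ge0$. The following are equivalent.
\begin{enumerate}
\item \textbf{No spurious minima:} $\Phi$ is benign for arbitrary data on some
nonempty open set.

\item \textbf{Structure:} on all of $\cV\times\cC$, the energy has one of the
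forms
\begin{align*}
\Phi(v,p)&=\langle u(v),\psi(p)\rangle+a(v)+b(p),
&& u(v),\psi(p)\in\RR^{r},\\
\Phi(v,p)&=\tfrac1\lambda\log\langle u(v),\psi(p)\rangle,
&& u(v),\psi(p)\in\RR^{r+1},\quad\lambda>0,\quad\lambda\tau\le1,
\end{align*}
where all the maps are analytic.

\item \textbf{Global optimality:} for all $\Omega$ and $q$, every regular
stationary point minimizes $\ell$ over $\cV$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:arbitrary} for the proof. The dimensions in item 2 matter:
they force $u$ to be a mere reparametrization, and so exclude curved exponential
families. At $\tau=1$, the benign models form a segment that runs from
\textbf{exponential families} ($\lambda\to0$) to \textbf{mixture families}
($\lambda=1$). When $d=k$, log-linear couplings are known to have constant
cross-curvature \cite{wy}.

\paragraph{Hidden convexity.}

In the log-linear case, $\Omega^\Phi_\tau=\frac1\lambda\log P(u)$, where $P(u)$
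is the $L^{1/(\lambda\tau)}(\cC)$ norm of
$e^{-\lambda\Omega}\langle u,\psi\rangle$ (the sup norm if $\tau=0$). The function
\[
u\mapsto\tfrac1\lambda\big(P(u)-1-\log\langle u,\psi(y)\rangle\big)+\Omega(y)
\]
is convex, and its minimum over positive multiples of $u$ is the loss at $u$.
Thus every loss that is benign for arbitrary data comes from a convex loss, by
minimizing out a scale and reparametrizing.

\paragraph{Sharpness.}

The two classes differ, and \eqref{eq:rank} cannot be dropped from either
theorem. See Appendix~\ref{app:examples} for the proof.

\begin{proposition}[Separating examples]
\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item \textbf{Ratios:} for $k\ge2$ and $\psi(p)=(1,p)$, the ratio energy is
benign on $\cV$ for realizable data, and on no open set for arbitrary data.
\item \textbf{Other exponents:} under \eqref{eq:rank}, the same holds for the
log-linear energy of Table~\ref{tab:examples} when $\lambda<0$ or $\lambda\tau>1$.
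\item \textbf{Scalar outputs:} for $d=k=1$ and $\tau\le1$, the energy
$-\cosh(v-p)$ is benign on $\RR$ for arbitrary data, but is not implicitly linear.
\end{enumerate}
\end{proposition}

\section{Conclusion}

We classified the analytic energies, with at least two effective output
dimensions, that admit every regularizer without spurious local minima. They are
implicitly linear on realizable data, and linear or log-linear on arbitrary data.
For any other energy, a guarantee of this kind has to use properties of the
particular regularizer or data. Our results do not classify the benign energies
for one fixed regularizer, a question related to models of maximum likelihood
degree one \cite{huh}. Our positive results concern one input at a time. The
classification for scalar outputs, finite output sets and nonsmooth activations
remains open.

\appendix

\section{Proofs}

\subsection{Preliminaries}
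\label{app:prelim}

\paragraph{Comparing two parameters.}

Let $\pi$ and $\pi'$ be model distributions at $v$ and $v'$, and put
\[
D\coloneqq\Phi(v',\cdot)-\Phi(v,\cdot),
\qquad
c\coloneqq\Omega^\Phi_\tau(v')-\Omega^\Phi_\tau(v).
\]
The definitions give $\min D\le c\le\max D$ and
\begin{gather}
\ell(v)-\ell(v')=\EE_qD-c,
\label{eq:difference}\\
\pi'=e^{(D-c)/\tau}\pi\ \text{ if }\tau>0,
\qquad
D\le c\text{ on }\supp\pi\ \text{ and }\ D\ge c\text{ on }\supp\pi'
\ \text{ if }\tau=0.
\label{eq:tilt}
\end{gather}
By \eqref{eq:tilt} and Jensen's inequality,
\begin{equation}
\EE_\pi D\le\tfrac1\lambda\log\EE_\pi e^{\lambda D}\le c
\qquad\text{whenever }\lambda>0\text{ and }\lambda\tau\le1.
\label{eq:jensen}
\end{equation}

\paragraph{Producing local minima.}

We use one device for each kind of temperature.
\begin{itemize}[leftmargin=26pt]
\item[(Z)] Let $\tau=0$. Suppose that $\EE_qg_v$ is interior to the convex hull of
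the scores of the maximizers at $v$. Then $v$ is a strict local minimizer.
Indeed, by \eqref{eq:difference} and \eqref{eq:tilt}, $\ell(v')-\ell(v)$ is at
least the largest value of $D(p)-\EE_qD$ over these maximizers. This is at least
$\delta\|v'-v\|-O(\|v'-v\|^2)$ for some $\delta>0$.

\item[(P)] Let $\tau>0$ and let $\pi$ be any distribution on $\cC$. Take positive
continuous densities $\pi_j\to\pi$ and distributions $q_j\to q$, weakly. For
$\Omega_j\coloneqq\Phi(v,\cdot)-\tau\log\pi_j$, the model distribution at $v$ is
$\pi_j$. The risks $\ell_j$ of $(\Omega_j,q_j)$ satisfy
\begin{equation}
\ell_j(v')-\ell_j(v)\ \longrightarrow\
F(v')\coloneqq\tau\log\EE_\pi e^{D/\tau}-\EE_qD,
\label{eq:limit}
\end{equation}
locally uniformly in $v'$, by equicontinuity. If $F$ has a strict local minimum
at $v$, then for large $j$ the risk $\ell_j$ has a local minimizer $v_j$, with
$v_j\to v$.
\end{itemize}

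\paragraph{Removing redundant parameters.}

Near a regular parameter, choose $p_0,\dots,p_r$ with affinely independent
scores. The functions $x_i(v)\coloneqq\Phi(v,p_i)-\Phi(v,p_0)$, $1\le i\le r$,
have independent differentials. Complete them to analytic coordinates $(x,y)$ on
a box. Since $r$ is maximal, the differential of $\Phi(\cdot,p)-\Phi(\cdot,p_0)$
lies in the span of the $dx_i$ for every $p$. Hence, for a fixed $y_0$,
\begin{equation}
\Phi((x,y),p)=\Phi((x,y_0),p)+\gamma(x,y).
\label{eq:slice}
\end{equation}
Risks and model distributions therefore depend only on $x$. The energy restricted
to the slice $y=y_0$ is benign if $\Phi$ is benign on the box. It also satisfies
\eqref{eq:rank}, because by analyticity the rank is at least $2$ on a dense open
set. In local arguments, we may thus \textbf{assume that $d=r\ge2$ and that all
parameters are regular}.

\paragraph{Sections.}

When $d=r$, the vectors $G_v(p)\coloneqq(g_v(p),1)$ span $\RR^{r+1}$. For
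$\zeta\in\RR^{r+1}$, let $S(v,\zeta)$ be the set of interior points of $\cC$ at
which $\langle G_v(\cdot),\zeta\rangle$ vanishes with nonzero gradient.

\begin{lemma}[Sections]
\label{lem:sections}
Assume \eqref{eq:rank} and $d=r$. Every nonempty open set of parameters contains
a point $v_0$ for which there are independent $\zeta_0,\omega_0\in\RR^{r+1}$ such
that, for all $(v,\zeta,\omega)$ near $(v_0,\zeta_0,\omega_0)$:
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item $S(v,\zeta)$ contains $r$ points, depending smoothly on $(v,\zeta)$, whose
vectors $G_v$ are independent;
\item $S(v,\zeta)$ contains $r-1$ points whose vectors $G_v$ are independent and
orthogonal to $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a regular $v_0$ such that $G\coloneqq G_{v_0}$ has a Jacobian $\partial G$
of rank at least $2$ at some interior point. Consider the following conditions on
interior points $p_1,\dots,p_r$. First, the $G(p_i)$ are independent. Second, for
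each $i$ and each set $I$ of $r-2$ other indices, $G(p_i)$, the columns of
$\partial G(p_i)$ and the $G(p_j)$, $j\in I$, together span $\RR^{r+1}$.

Each of these conditions holds for some tuple. Indeed, the values of $G$ span
$\RR^{r+1}$, and $G(p)$ lies outside the range of $\partial G(p)$ because its last
coordinate is $1$. Each condition is also the nonvanishing of an analytic function
on a connected set. So some tuple satisfies all of them.

Let $\zeta_0$ span the orthogonal complement of $G(p_1),\dots,G(p_r)$. Let
$\zeta_0,\omega_0$ span that of $G(p_1),\dots,G(p_{r-1})$. By the second
condition, $\langle G,\zeta_0\rangle$ is a submersion at every $p_i$, and
$(\langle G,\zeta_0\rangle,\langle G,\omega_0\rangle)$ is a submersion at $p_i$
for $i<r$. The implicit function theorem gives (a) and (b).
\end{proof}

\subsection{Proofs for Proposition \ref{prop:properties} (implicitly linear
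energies)}
\label{app:properties}

Let $v$ be admissible, $U\coloneqq u(v)$ and $W\coloneqq W_v(p)$. By definition,
$\langle U,W\rangle=0$ and $\langle MU,W\rangle=1$. Let $U_s$ be a smooth curve
with $U_0=U$. For small $s$, the equation $\langle e^{-D_sM}U_s,W\rangle=0$ has a
unique small solution $D_s$. Differentiating twice at $s=0$ gives
\begin{equation}
\dot D=\langle\dot U,W\rangle,
\qquad
\ddot D=\langle\ddot U,W\rangle-2\dot D\,\langle M\dot U,W\rangle
+\dot D^2\,\langle M^2U,W\rangle.
\label{eq:derivatives}
\end{equation}
For $U_s=u(v+s\xi)$, the solution is $D_s=\Phi(v+s\xi,p)-\Phi(v,p)$.

\begin{enumerate}
\item \textbf{Linear structure.} Pairing $W_v$ with $u(v)$, $Mu(v)$ and
$\partial_iu(v)$ gives $0$, $1$ and the $i$-th coordinate of $g_v$. These vectors
span $\RR^m$.

\item \textbf{Second derivative test.} Combine \eqref{eq:derivatives} with item 1.

\item \textbf{Gradient dominance.} Let $\delta$ be the largest value of
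$\max D-\min D$ over $v,v'\in B$. Under either hypothesis, all points of $B$ are
admissible, and
\[
N(v',p,t)\,/\,(\Phi(v',p)-t)
\]
extends to a positive continuous function on the compact set where $v'\in B$,
$p\in\cC$ and $|t-\Phi(v',p)|\le\delta$. For a small ball, this is because
$\delta$ is small and the root is simple. For a global representation, it is
because the root is simple and unique.

Take $v'=v^\star$, so that $\pi'=q$, and define
\[
A(p)\coloneqq\langle e^{-cM}u(v^\star),W_v(p)\rangle
=\frac{N(v^\star,p,\Phi(v,p)+c)}{-\partial_tN(v,p,\Phi(v,p))}.
\]
Since $|D-c|\le\delta$, we have $A=\rho\,(D-c)$ for a function
$\rho\ge\rho_B>0$. By item 1, $A=\langle g_v,\xi\rangle+\text{const}$. We can take
$\|\xi\|\le R_B$, because $c$ is bounded and the spanning family has a bounded
right inverse on $B$. The constants $\rho_B$ and $R_B$ do not depend on $\Omega$
or $\tau$.

If $\tau>0$, then $e^{(D-c)/\tau}-1$ has the sign of $D-c$. By \eqref{eq:tilt} and
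\eqref{eq:jensen},
\[
\EE_qA-\EE_\pi A=\EE_\pi\big[(e^{(D-c)/\tau}-1)\rho\,(D-c)\big]
\ge\rho_B(\EE_qD-\EE_\pi D)\ge\rho_B(\EE_qD-c).
\]
If $\tau=0$, then \eqref{eq:tilt} gives $\EE_\pi A\le0$ and
$\EE_qA\ge\rho_B(\EE_qD-c)$, so the same bound holds. Its left side is at most
$R_B\|\EE_\pi g_v-\EE_qg_v\|$. By \eqref{eq:difference}, we obtain
\eqref{eq:dominance} with $C_B=R_B/\rho_B$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:realizable} (realizable data)}
\label{app:realizable}

Item 2 implies item 3 by Proposition~\ref{prop:properties}. Item 3 implies item 1
because local minimizers are stationary. We prove that item 1 implies item 2. We
work on an open set where $\Phi$ is benign, with $d=r$.

We use two classical facts of projective differential geometry; see \cite{weyl}
and \cite[Chapter 13]{shen} for the first.
\begin{itemize}
\item \textbf{Weyl's theorem.} Consider a smooth torsion-free connection in
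dimension $n\ge3$. Suppose that its curvature satisfies
$R(\omega,\zeta)\zeta\in\spn(\zeta,\omega)$ for all $\zeta,\omega$, which means
that its projective Weyl tensor vanishes. Then each point has a chart with values
in $\RR\mathrm{P}^n$ that sends geodesics into lines.
\item \textbf{Projective vector fields.} If the local flow of a vector field on a
connected open subset of $\RR\mathrm{P}^n$, $n\ge2$, sends lines to lines, then it
is $[U]\mapsto[e^{\eta M}U]$ for some matrix $M$.
\end{itemize}

\paragraph{Step 1: level sets lie in hyperplanes of score space.}

Fix $v,v'$ and a level $\kappa$. Let $p_0,\dots,p_r$ be interior points with
$D(p_i)=\kappa$ and $\nabla D(p_i)\ne0$. We claim that
\begin{equation}
\det\big[G_v(p_0),\dots,G_v(p_r)\big]=0.
\label{eq:det}
\end{equation}
Suppose instead that the scores $g_v(p_i)$ are affinely independent.

Let $\tau=0$. For small $\varepsilon>0$, choose $p_i^\pm$ near $p_i$ with
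$D(p_i^\pm)=\kappa\pm\varepsilon$. Let $q$ be uniform on the $p_i^+$, and let
$\Omega\coloneqq\max\{\Phi(v,\cdot),\Phi(v',\cdot)-\kappa\}$. The maximizers are
$\{D\le\kappa\}$ at $v$ and $\{D\ge\kappa\}$ at $v'$. So $q$ is realizable by
$v'$, with $\ell(v')=0$ and $\ell(v)=\varepsilon$. For small $\varepsilon$, the
mean $\EE_qg_v$ is interior to the simplex with vertices $g_v(p_i^-)$. By (Z), $v$
is a spurious local minimizer.

Let $\tau>0$. Apply (P) with $\pi$ uniform on the $p_i$, and with
$q_j\propto e^{D/\tau}\pi_j$, which is realizable by $v'$. Since $D$ is constant
on the $p_i$, we have $q_j\to\pi$. At $v$, the limit $F$ has zero gradient and
Hessian $\mathrm{Cov}_\pi(g_v)/\tau\succ0$. So $\ell_j$ has local minimizers
$v_j\to v$. As $D$ is not constant, $\Phi(v',\cdot)-\Phi(v_j,\cdot)$ is not
constant for large $j$. The model distribution at $v_j$ then differs from $q_j$.
The gap $\ell_j(v_j)-\ell_j(v')$ is $\tau$ times their Kullback-Leibler
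divergence, so it is positive, and $v_j$ is spurious. This proves \eqref{eq:det}.

\paragraph{Step 2: second derivatives are linear on sections.}

Take $(v,\zeta)$ and $p_1,\dots,p_r$ as in Lemma~\ref{lem:sections}(a), and any
$p_0\in S(v,\zeta)$. Write $\zeta=(\xi,-\kappa)$,
$f\coloneqq\langle G_v,\zeta\rangle$ and
$h\coloneqq\nabla_1^2\Phi(v,\cdot)[\xi,\xi]$. For $v'=v+s\xi$, the function
\[
(D-s\kappa)/s=f+\tfrac s2h+O(s^2)
\]
is analytic in $(s,p)$. It has zeros $p_i(s)=p_i+O(s)$, at which its gradient in
$p$ is nonzero. They satisfy $f(p_i(s))=-\frac s2h(p_i)+O(s^2)$.

Complete $\zeta$ to a basis of $\RR^{r+1}$, and let $\bar G\in\RR^r$ collect the
pairings of $G_v$ with the other basis vectors. By \eqref{eq:det}, the matrix with
rows $(f,\bar G)(p_i(s))$ is singular for small $s\ne0$. Divide its first column
by $-s/2$ and let $s\to0$. The matrix with rows $(h,\bar G)(p_i)$, $0\le i\le r$,
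is therefore singular. The vectors $\bar G(p_1),\dots,\bar G(p_r)$ form a basis.
So the linear function of $\bar G$ that equals $h$ at $p_1,\dots,p_r$ also equals
$h$ at $p_0$. We have found a vector $a(v,\zeta)$, unique modulo $\zeta$, with
\begin{equation}
\nabla_1^2\Phi(v,p)[\xi,\xi]=\langle G_v(p),a(v,\zeta)\rangle
\qquad\text{for all }p\in S(v,\zeta).
\label{eq:spray}
\end{equation}

\paragraph{Step 3: the vector $a$ can be chosen quadratic in $\zeta$.}

For this step, choose auxiliary linear coordinates on $\RR^{r+1}$ in which
$\zeta_0$ has first coordinate $1$. Normalize $a$ to have first coordinate $0$.
Then $a$ is smooth in $(v,\zeta)$, by Lemma~\ref{lem:sections}(a). Fix $v$.

Let $p$ be one of the points of Lemma~\ref{lem:sections}(b). It belongs to
$S(v,\zeta+s\omega)$ for all small $s$. By \eqref{eq:spray},
$\langle G_v(p),a(v,\zeta+s\omega)\rangle$ is a polynomial in $s$ of degree at
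most $2$. The $r-1$ vectors $G_v(p)$ have orthogonal complement
$\spn(\zeta,\omega)$. Hence
\[
\partial_\zeta^3a\,[\omega,\omega,\omega]\wedge\zeta\wedge\omega=0.
\]
This identity is polynomial in $\omega$ and holds near $\omega_0$, so it holds for
all $\omega$.

Write $a(v,(1,x))=(0,A(x))$ with $x\in\RR^r$. Taking $\omega=(0,w)$ gives
$A'''(x)[w,w,w]\in\RR w$. Differentiating in $x$ gives
$A''''(x)[w,w,w,w']\in\RR w$ for all $w'$. In particular,
$A''''(x)[w,w,w,w]=\beta(w)w$, with $\beta$ smooth for $w\ne0$. Differentiating
this in $w$ along $w'$ gives
\[
4A''''(x)[w,w,w,w']=\langle\nabla\beta(w),w'\rangle\,w+\beta(w)\,w'.
\]
Since $r\ge2$, we can take $w'\notin\RR w$, and so $\beta=0$. Thus $A$ is a
polynomial of degree at most $3$ whose cubic part is parallel to $x$. That is,
$A(x)=A_{\le2}(x)+Q(x)x$, where $A_{\le2}$ has degree at most $2$ and $Q$ is a
quadratic form.

Let $\Gamma_v$ be the symmetric bilinear map on $\RR^{r+1}$ with
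$\Gamma_v(\zeta,\zeta)=(-Q(x),A_{\le2}(x))$ for $\zeta=(1,x)$. It is smooth in
$v$, and $\Gamma_v(\zeta,\zeta)=a(v,\zeta)-Q(x)\zeta$ for such $\zeta$. By
homogeneity, it can replace $a$ in \eqref{eq:spray} for all $\zeta$ near
$\zeta_0$. In the original coordinates, this reads
\begin{equation}
\nabla_1^2\Phi(v,p)[\xi,\xi]=\langle G_v(p),\Gamma_v(\zeta,\zeta)\rangle,
\qquad\zeta=(\xi,-\langle g_v(p),\xi\rangle).
\label{eq:geodesic}
\end{equation}
For each $v$ near $v_0$, we have proved \eqref{eq:geodesic} on a nonempty open set
of pairs $(p,\xi)$. Both sides are analytic in $(p,\xi)$. So it holds for all
$p\in\cC$ and $\xi\in\RR^r$.

\paragraph{Step 4: projective flatness.}

On the space of pairs $(v,\eta)\in\RR^{r+1}$ with $v$ near $v_0$, consider the
torsion-free connection with Christoffel symbols $\Gamma_v$. The function
$\Phi(v,p)+\eta$ has differential $G_v(p)$. Equation \eqref{eq:geodesic} says that
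its covariant Hessian vanishes on the kernel of this differential. Its level sets
are therefore totally geodesic.

The curvature of a torsion-free connection preserves the tangent spaces of a
totally geodesic submanifold. So $R(\omega,\zeta)\zeta$ is orthogonal to $G_v(p)$
whenever $\zeta$ and $\omega$ are. Lemma~\ref{lem:sections}(b) now gives
$R(\omega,\zeta)\zeta\wedge\zeta\wedge\omega=0$ near $(\zeta_0,\omega_0)$. This
polynomial identity extends to all $\zeta$ and $\omega$. Since $r+1\ge3$, Weyl's
theorem gives a chart $\chi$ near $(v_0,0)$, with values in
$\RR\mathrm{P}^{r+1}$, that sends geodesics into lines.

\paragraph{Step 5: recovering the energy.}

The connection does not depend on $\eta$, so $\partial_\eta$ is a projective
vector field. Hence
\begin{equation}
\chi(v,\eta)=[e^{\eta M}u(v)]
\label{eq:chart}
\end{equation}
for a matrix $M$ of size $r+2$ and a smooth map $u$. Since $\chi$ is a chart, the
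vectors $u,Mu,\partial_1u,\dots,\partial_ru$ form a basis.

Let $D_v\coloneqq\Phi(v,\cdot)-\Phi(v_0,\cdot)$. For each $p\in\cC$, as $v$ ranges
over a small ball, the points $(v,-D_v(p))$ form a connected totally geodesic
hypersurface. Its image lies in a hyperplane. So there is $W(p)\ne0$ with
\[
\langle e^{-D_v(p)M}u(v),W(p)\rangle=0.
\]
Evaluating and differentiating at $v_0$ gives $\langle u,W\rangle=0$ and
$\langle\partial_iu,W\rangle=(g_{v_0})_i\langle Mu,W\rangle$. It follows that
$\langle Mu,W\rangle\ne0$, and we normalize it to $1$. Then $W(p)$ is an injective
linear function of $G_{v_0}(p)$, and in particular it is analytic. With
$\varphi(p)\coloneqq e^{\Phi(v_0,p)M^\top}W(p)$, equation \eqref{eq:implicit}
holds for all $v$ near $v_0$ and all $p$, and $v_0$ is admissible.

It remains to pass from the slice to $\cV$. By \eqref{eq:slice}, the map
$(x,y)\mapsto e^{\gamma(x,y)M}u(x)$ satisfies \eqref{eq:implicit} on an open
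subset of $\cV$. Choose $p_0,\dots,p_r$ with independent $W(p_i)$. Let
$\tilde u(v)$ be the generalized cross product in $\RR^{r+2}$ of the $r+1$ vectors
$e^{-\Phi(v,p_i)M^\top}\varphi(p_i)$. It is analytic on $\cV$. Near $v_0$, these
vectors are independent and orthogonal to $u$, so $\tilde u$ is a nonzero multiple
of $u$. After a change of sign, the multiple is positive. Then $v_0$ is admissible
for $\tilde u$, and \eqref{eq:implicit} holds on $\cV\times\cC$ by analytic
continuation. \qed

\subsection{Proof of Theorem \ref{thm:arbitrary} (arbitrary data)}
\label{app:arbitrary}

Item 3 implies item 1 because local minimizers are stationary.

\paragraph{Item 2 implies item 3.}

Let $v$ be regular. In the linear case, $\spn(1,\psi)$ has dimension at most $r+1$
and contains $\cA_v$, so it equals $\cA_v$. In the log-linear case, the same is
true of the span of the coordinates of $\psi/\langle u(v),\psi\rangle$. Hence, for
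every $v'$,
\begin{equation}
D\in\cA_v\ \text{ (linear case)},
\qquad
e^{\lambda D}\in\cA_v\ \text{ (log-linear case)}.
\label{eq:membership}
\end{equation}
If $v$ is stationary, then $\EE_q$ and $\EE_\pi$ agree on $\cA_v$. By
\eqref{eq:jensen}, we get $\EE_qD=\EE_\pi D\le c$ in the first case, and
\[
\EE_qD\le\tfrac1\lambda\log\EE_qe^{\lambda D}
=\tfrac1\lambda\log\EE_\pi e^{\lambda D}\le c
\]
in the second. By \eqref{eq:difference}, $\ell(v)\le\ell(v')$.

\paragraph{Item 1 implies item 2: setup.}

Appendix~\ref{app:realizable} applies. We work on the slice $d=r$, in the chart
\eqref{eq:chart}. Take $(v,\zeta)$ and $p_1,\dots,p_r$ as in
Lemma~\ref{lem:sections}(a). Put $U\coloneqq u(v)$ and $W\coloneqq W_v$. Let $Z$ be
any vector with $\langle Z,W\rangle=\langle G_v,\zeta\rangle$ on $\cC$. As $\zeta$
varies, these $Z$ fill an open set. Define a curve and its energies by
\[
\chi(v_s,\eta_s)=[U+sZ],
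\qquad
D_s\coloneqq\Phi(v_s,\cdot)+\eta_s-\Phi(v,\cdot).
\]
Then $\langle e^{-D_sM}(U+sZ),W\rangle=0$. By \eqref{eq:derivatives}, the first
two derivatives of $D_s$ at $0$ are
\begin{equation}
f=\langle Z,W\rangle,
\qquad
h=f^2\langle M^2U,W\rangle-2f\langle MZ,W\rangle.
\label{eq:fh}
\end{equation}
The first formula shows that the curve has velocity $\zeta$. If $f(p)=0$, then
$D_s(p)=0$ for all small $s$, by uniqueness of the small root. This applies to
$p_1,\dots,p_r$.

\begin{lemma}[Curvature inequality]
\label{lem:curvature}
Let $\mu$ and $\nu$ be finitely supported nonnegative measures on $\cC$ with
$\int f\,d\mu=\int f\,d\nu$. If $\tau>0$, then
\[
\int h\,d\nu\le\int(h+f^2/\tau)\,d\mu.
\]
If $\tau=0$ and $\mu=0$, then $\int h\,d\nu\le0$.
\end{lemma}

\begin{proof}
The vector $\int G_v\,d(\mu-\nu)$ is orthogonal to $\zeta$. It thus equals
$\int G_v\,d\sigma$ for a signed measure $\sigma$ on $\{p_1,\dots,p_r\}$. Let
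$\pi_0$ be uniform on these points. For small $\varepsilon>0$, the measures
\[
\pi\coloneqq\pi_0+\varepsilon\mu,
\qquad
q\coloneqq\pi_0+\varepsilon(\nu+\sigma)
\]
are nonnegative and satisfy $\int G_v\,d\pi=\int G_v\,dq$. In particular, they
have the same mass $w$.

\emph{Zero temperature.} Here $w=1$. Suppose that $\int h\,d\nu>0$. For a small
$s\ne0$, we then have
$2\delta\coloneqq\EE_qD_s=\varepsilon\int D_s\,d\nu>0$. Take
$\Omega\coloneqq\Phi(v,\cdot)+\max\{D_s-\delta,0\}$. We have $\Omega^\Phi_0(v)=0$
and $\Omega^\Phi_0(v_s)+\eta_s\le\delta$, so $\ell(v_s)-\ell(v)\le-\delta$. The
maximizers at $v$ contain a neighborhood of each $p_i$, on which $f$ takes both
signs. The mean $\EE_qg_v$ is the centroid of the $(r-1)$-simplex with vertices
$g_v(p_i)$, and there are scores of maximizers on both sides of that simplex's
hyperplane. By (Z), $v$ is a spurious local minimizer, a contradiction.

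\emph{Positive temperature.} Define
\[
K(s)\coloneqq\tau\int(e^{D_s/\tau}-1)\,d\mu-\int D_s\,d\nu.
\]
Then $K(0)=K'(0)=0$, and we must show that $K''(0)\ge0$. We first prove, for every
pair $(\mu,\nu)$ as in the statement, that
\begin{equation}
K''(0)>0\quad\Longrightarrow\quad K\ge0\text{ along the whole curve.}
\label{eq:fold}
\end{equation}
With $D=\Phi(v',\cdot)-\Phi(v,\cdot)$, let
\[
J(v',\eta)\coloneqq\tau\int(e^{(D+\eta)/\tau}-1)\,d\pi-\int(D+\eta)\,dq.
\]
Its value and gradient vanish at $(v,0)$, and $J(v_s,\eta_s)=\varepsilon K(s)$.
Its Hessian at $(v,0)$ is $H_0+\varepsilon H_1$, where
$H_0=\EE_{\pi_0}[G_vG_v^\top]/\tau$ is positive semidefinite with kernel
$\RR\zeta$, and $H_1[\zeta,\zeta]=K''(0)>0$. So the Hessian is positive definite
for small $\varepsilon$.

Minimizing explicitly over $\eta$ shows that $\min_\eta J(v',\eta)/w$ is the
function $F(v')$ of \eqref{eq:limit} for the distributions $\pi/w$ and $q/w$. The
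minimizing $\eta$ is continuous in $v'$ and vanishes at $v$. Hence $F$ has a
strict local minimum at $v$, with $F(v)=0$. If $K(s)<0$ for some $s$, then
$F(v_s)<0$, and the local minimizers given by (P) are spurious. This proves
\eqref{eq:fold}.

Now suppose that $K''(0)<0$. For $p$ with $f(p)\ne0$, let $K_p$ be the function
associated with $\mu=\nu=\delta_p$. A Taylor expansion gives
\[
K_p''(0)=f(p)^2/\tau,
\qquad
K_p'''(0)=3f(p)h(p)/\tau+f(p)^3/\tau^2.
\]
Choose $\theta>0$ so that $K+\theta K_p$ has zero second derivative at $0$. If its
third derivative were nonzero, it would take a negative value. Increasing $\theta$
slightly would then contradict \eqref{eq:fold} for the pair
$(\mu+\theta\delta_p,\nu+\theta\delta_p)$. So $K_p'''(0)/K_p''(0)$ equals
$3\alpha\coloneqq K'''(0)/K''(0)$ for every such $p$. This means that
$h=\alpha f-f^2/(3\tau)$, which also holds where $f=0$ by \eqref{eq:fh}. But then
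\[
K''(0)=\frac2{3\tau}\int f^2\,d\mu+\frac1{3\tau}\int f^2\,d\nu\ge0,
\]
a contradiction.
\end{proof}

\paragraph{Reduction to rank one.}

Let $f(p^+)>0>f(p^-)$. Lemma~\ref{lem:curvature} with $\mu=0$ and
$\nu=\delta_{p^+}/f(p^+)-\delta_{p^-}/f(p^-)$ gives
$(h/f)(p^+)\le(h/f)(p^-)$. Since $f$ takes both signs near each $p_i$, we can let
$p^+\to p_i$ and $p^-\to p_j$ for any $i,j$. By \eqref{eq:fh},
$\langle MZ,W(p_i)\rangle$ is then a number $\alpha$ independent of $i$. So
$MZ-\alpha MU$ is orthogonal to the $W(p_i)$. These $r$ vectors are independent,
and their orthogonal complement is $\spn(U,Z)$. Therefore
\begin{equation}
U\wedge MU\wedge Z\wedge MZ=0.
\label{eq:wedge}
\end{equation}
For $U=u(v)$, this holds on an open set of $Z$, hence for all $Z$. It is preserved
by rescaling $U$ and by applying $e^{\eta M}$ to both vectors. By
\eqref{eq:chart}, it holds on an open set of $U$, hence for all $U$.

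The matrix $M$ is not scalar, since $u$ and $Mu$ are independent. By
\eqref{eq:wedge}, any two of the planes $\spn(U,MU)$, with $U$ not an eigenvector,
share a line. A family of planes with this property either lies in a
three-dimensional space or has a common line. Our planes span $\RR^{r+2}$ and
$r+2\ge4$, so they have a common line $\RR E$. Thus $MU\wedge U\wedge E=0$ for all
$U$. Replacing $U$ by $U+E$ shows that $ME\in\RR E$. The map induced by $M$ on
$\RR^{r+2}/\RR E$ preserves every line, so it is scalar. Subtracting a scalar
matrix from $M$ only multiplies $N$ by a positive factor. We may therefore assume
that $M$ has rank one.

\paragraph{Solving the equation.}

Let $\lambda\coloneqq-\operatorname{tr}M$. Then $M^2=-\lambda M$ and
$e^{-DM}=I-\frac{e^{\lambda D}-1}{\lambda}M$, where the fraction means $D$ if
$\lambda=0$. Every vector $MZ$ is a multiple of $MU$, so $\langle MZ,W(p)\rangle$
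does not depend on $p$. For $v'$ near $v$, equation \eqref{eq:implicit} becomes
\[
\frac{e^{\lambda D}-1}{\lambda}
=\frac{\langle u(v'),W\rangle}{\langle Mu(v'),W\rangle}\in\cA_v.
\]
So \eqref{eq:membership} holds for $v'$ near $v$ in the slice. It is unaffected by
adding a constant to $D$, so by \eqref{eq:slice} it holds on an open subset of
$\cV$. Membership in a fixed finite-dimensional space of functions is expressed by
the vanishing of determinants. These are analytic in $v'$, so
\eqref{eq:membership} holds on all of $\cV$. Expanding in a basis of $\cA_v$ gives
the linear form if $\lambda=0$ and the log-linear form otherwise.

Finally, \eqref{eq:fh} now reads $h=-\lambda f^2+\text{const}\cdot f$. Take a
two-point measure with $\int f=0$ and $\int f^2>0$. Using it as $\nu$ in
Lemma~\ref{lem:curvature}, with $\mu=0$, gives $\lambda\ge0$. If $\tau>0$, using
it as $\mu$, with $\nu=0$, gives $\lambda\le1/\tau$. \qed

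\subsection{Proofs for Corollary \ref{cor:tanh} and Proposition \ref{prop:sharp}
(examples)}
\label{app:examples}

\paragraph{Tanh networks.}

At $a_1=1$, $w_1=0$ and $b_1=0$, the mixed derivative in $(w_1,p)$ is the identity
matrix, so \eqref{eq:rank} holds. By Theorem~\ref{thm:realizable}, it suffices to
show that $\Phi$ is not implicitly linear.

Suppose that it is. The open set of admissible parameters contains a point with
$a_1\ne0$ and with $w_1,\dots,w_H$ linearly independent over $\mathbb{Q}$. Put
$T_j\coloneqq\tanh(\langle w_j,p\rangle+b_j)$. Exponentials with distinct
frequencies are linearly independent over the polynomials. So the $T_j$ and the
coordinates $p_1,\dots,p_k$ are algebraically independent, and we may treat them
as formal variables. The space $\cA_v$ is contained in the span of $1$, $T_j$,
$T_j^2$ and $(1-T_j^2)p_i$. Let $\xi$ move the first coordinate of $w_1$. The
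second derivative test gives
\[
-2a_1T_1(1-T_1^2)p_1^2
=A_0+a_1A_1(1-T_1^2)p_1+a_1^2A_2(1-T_1^2)^2p_1^2.
\]
Extract the coefficient of the monomial $p_1^2$, divide by $1-T_1^2$, and set all
$T_j=1$. The right side becomes $0$ and the left side becomes $-2a_1$, a
contradiction.

\paragraph{Separating examples.}

In items 1 and 2, the claim for realizable data follows from
Proposition~\ref{prop:properties}.

\begin{enumerate}
\item \textbf{Ratios.} The score in $a$ is $\psi/\langle b,\psi\rangle$, which has
rank $k$ in $p$. So \eqref{eq:rank} holds. If the energy were benign for arbitrary
data on some open set, then \eqref{eq:membership} would hold at a regular
$v=(a,b)$. The elements of $\cA_v$ are rational functions with poles only on
$\langle b,\psi\rangle=0$. For generic $v'$, the rational function $D$ has other
poles, and $e^{\lambda D}$ is not rational. This is a contradiction.

\item \textbf{Other exponents.} Differentiating \eqref{eq:membership} twice gives
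$\nabla_1^2\Phi(v,\cdot)[\xi,\xi]+\lambda\langle g_v,\xi\rangle^2\in\cA_v$, with
$\lambda=0$ in the linear case. The log-linear energy satisfies this relation with
its own exponent. If it also did so with a different exponent, then $\cA_v$ would
be closed under squaring. This is impossible for a finite-dimensional space that
contains a nonconstant continuous function on $\cC$. We conclude by
Theorem~\ref{thm:arbitrary}.

\item \textbf{Scalar outputs.} Put $z\coloneqq p-v$ and $s\coloneqq v'-v$. The
score is $g=\sinh z$. The second derivative is $-\sqrt{1+g^2}$, which is not a
polynomial in $g$. So the second derivative test fails. On the other hand,
$D=\Delta(g)$ with $\Delta(g)\coloneqq g\sinh s-(\cosh s-1)\sqrt{1+g^2}$, and
\[
\Delta'=\frac{2\sinh(s/2)\cosh(z-s/2)}{\cosh z},
\qquad
\Delta''=-\frac{2\sinh^2(s/2)}{\cosh^3z}.
\]
Thus $-(\Delta')^2\le\Delta''\le0$, so $\Delta$ is concave and $e^\Delta$ is
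convex. At a stationary point, Jensen's inequality and \eqref{eq:jensen} give
\[
\EE_qD\le\Delta(\EE_qg)=\Delta(\EE_\pi g)\le\log\EE_\pi e^D\le c.
\]
By \eqref{eq:difference}, that point is a global minimizer.
\end{enumerate}

\end{document}
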